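# A DIRECT PROOF THAT CLIQUE TREE INEQUALITIES DEFINE FACETS OF THE SYMMETRIC TRAVELLING SALESMAN POLYTOPE

Claude

*Autonomous unpublished manuscript*

Grötschel and Pulleyblank (1986) proved that every clique tree inequality defines a facet of the symmetric travelling salesman polytope. We give a short, self-contained proof of this theorem in its full generality. It consists of one construction of path systems and a few exchanges of edges. It uses no induction on the clique tree, no lifting or composition theorem, and no previously known facet. In particular, subtour elimination constraints and comb inequalities are covered by the same argument. The corresponding theorem for the monotone polytope follows in a few lines.

*Key words.* Travelling salesman problem, clique trees, facets, integer polytopes.

## 1. Introduction and notation

Cutting plane methods for the travelling salesman problem depend on large classes of facet-defining inequalities. One of the best known is the class of clique tree inequalities of Grötschel and Pulleyblank (1986), which contains the subtour elimination constraints and the comb inequalities. These inequalities are easy to state, but the proofs of their facet property that we know of are long. They first establish that certain smaller inequalities define facets, and then show that this property survives operations which build larger inequalities from smaller ones.

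The aim of this paper is to prove the theorem in a single pass. We root the clique tree at a tooth and pair off the children of every handle. This gives a path system which attains the bound and whose ends, with one exception, lie in a fixed set of nodes called anchors. The exceptional end can be moved anywhere by changing the root. Given an equation satisfied by all tours that attain the bound, we use reversals of paths to normalize its coefficients at the anchors to zero. From then on we can compare path systems instead of tours, and each remaining coefficient is found by a local exchange.

In §2 we define the inequalities and discuss earlier work. In §3 we prove validity and give the construction. The facet theorem is proved in §4 and carried over to the monotone polytope in §5.

We write $K_n=[V,E]$ for the complete graph on $n$ nodes. For $W\subseteq V$, the sets $E(W)$ and $\delta(W)$ consist of the edges with two ends and with exactly one end in $W$, respectively. For $c\in\mathbb R^E$ and $F\subseteq E$ we put $c(F):=\sum_{e\in F}c_e$. A *tour* is a hamiltonian cycle. A *path system* is a collection of node-disjoint paths which together contain every node of $V$. A single node is allowed as a *degenerate* path and is its own end. Tours and path systems are identified with their edge sets.

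## 2. Clique trees and the travelling salesman polytope

The *travelling salesman polytope* $Q_T^n$ is the convex hull of the incidence vectors of tours. Adding the incidence vectors of all path systems gives the *monotone* polytope $\tilde Q_T^n$.

Call $c\in\mathbb R^E$ a *potential* if there is $\lambda\in\mathbb R^V$ with $c_{uv}=\lambda_u+\lambda_v$ for all $uv\in E$. A potential has the same value on all tours. Given an inequality $a^{\mathrm T}x\le\alpha$, call a tour or path system $P$ *tight* if $a(P)=\alpha$. We use the standard criterion for facets.

**Lemma 2.1.** *Let $a^{\mathrm T}x\le\alpha$ be valid for $Q_T^n$, and suppose that some but not all tours are tight. If every $b\in\mathbb R^E$ that is constant on the tight tours is the sum of a potential and a multiple of $a$, then the inequality defines a facet of $Q_T^n$.*

**Proof.** The linear functions that are constant on a nonempty polytope $X\subseteq\mathbb R^E$ form a space of dimension $|E|-\dim X$. By hypothesis, this dimension grows by at most one when we pass from $Q_T^n$ to the proper face defined by the inequality. ∎

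**Definition 2.2.** A connected subgraph $C$ of $K_n$ is a *clique tree* if its maximal cliques are divided into *handles* and *teeth* so that:

(a) the teeth are pairwise disjoint, and so are the handles;

(b) every tooth $T$ satisfies $2\le |T|\le n-2$ and is not covered by the handles;

(c) every handle meets an odd number of teeth, and at least three;

(d) whenever a handle and a tooth meet, deleting their intersection disconnects $C$.

From now on $C$ is a fixed clique tree with $r\ge0$ handles and $s$ teeth, and *clique* means handle or tooth. A nonempty intersection of a handle and a tooth is a *joint*. By (a), distinct joints are disjoint.

Let $\Gamma$ be the graph whose nodes are the cliques and whose edges are the joints. It is connected because $C$ is. If a joint lay on a cycle of $\Gamma$, the other joints would keep $C$ connected after its deletion, contrary to (d). So $\Gamma$ is a tree. Let $d(K)$ be the degree of the clique $K$ in $\Gamma$.

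With $H$ ranging over the handles and $T$ over the teeth, the *clique tree inequality* is

$$\sum_H x(E(H))+\sum_T x(E(T))\le \sum_H|H|+\sum_T\bigl(|T|-d(T)\bigr)-\frac{s+1}{2}. \tag{2.3}$$

We abbreviate it by $a^{\mathrm T}x\le\alpha$. Thus $a_{uv}\in\{0,1,2\}$ is the number of cliques containing both $u$ and $v$. Since $\sum_H d(H)=\sum_T d(T)=r+s-1$, we have

$$\alpha=\sum_T\bigl(|T|-1\bigr)+\sum_H\Bigl(|H|-\frac{d(H)+1}{2}\Bigr). \tag{2.4}$$

For $r=0$ and $r=1$ we obtain the subtour elimination constraints and the comb inequalities. Grötschel and Padberg (1979a, b) showed that these define facets by means of four lifting theorems. Grötschel and Pulleyblank (1986, Theorem 4.7) take those results as the basis of an induction on $r$. Their inductive proof has fourteen parts and rests on four existence lemmas for path systems.

Later approaches are more general. Naddef and Rinaldi (1991, 1993, 2007) obtain clique trees within a much larger family of facets, using the graphical relaxation together with composition and lifting theorems. Maurras and Nguyen (2003) apply a composition procedure to combs, and Queyranne and Wang (1993) prove general lifting theorems by passing to hamiltonian paths. Clique trees for the asymmetric polytope are treated by Fischetti (1995) and Queyranne and Wang (1995).

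We use none of these results, but several of our ingredients are not new. The proof of validity is the familiar parity argument for handles and teeth; see Naddef and Pochet (2001) for arguments of this kind, and Boyd and Cunningham (1991) for a more general class of valid inequalities. Our threads are the saturating paths of Grötschel and Pulleyblank. Pairing the teeth of a handle, and routing a joint through such a pair, come from their Construction 4.2, and our Lemma 4.1 plays the role of their Lemmas 4.3 and 4.4. Normalizing by potentials and comparing tours is the usual method, which they also follow. The exchange used below inside a tooth is the rotation of Pósa (1976). What we add is the use of one rooted construction throughout, together with a symmetry argument on the anchors. These two devices replace the induction and its base cases.

## 3. Validity, construction of tight path systems

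**Theorem 3.1.** *Every tour $S$ satisfies $a(S)\le\alpha$.*

**Proof.** No clique $K$ equals $V$, so $S$ induces on $K$ some number $\kappa(K)$ of paths, possibly degenerate. We have $|S\cap E(K)|=|K|-\kappa(K)$ and $|S\cap\delta(K)|=2\kappa(K)$. Call a joint $H\cap T$ *closed* if no edge of $S$ joins it to $T\setminus H$, and let $m(K)$ be the number of closed joints in $K$.

Each closed joint of a tooth $T$ contains one of the paths induced on $T$. A further path passes through a node of $T$ lying in no handle. Hence

$$\kappa(T)\ge 1+m(T).$$

Each joint of a handle $H$ that is not closed contributes its own edge to $S\cap\delta(H)$, so $2\kappa(H)\ge d(H)-m(H)$. Hence

$$\kappa(H)\ge\frac{d(H)+1}{2}-m(H).$$

This is immediate if $m(H)\ge1$, and holds for $m(H)=0$ because $d(H)$ is odd.

Add these inequalities over all cliques. The terms $m(K)$ cancel, since each joint lies in one tooth and one handle. Now (2.4) gives the result. ∎

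Since $a\ge0$, the theorem has the following consequence.

**Remark 3.2.** If the paths of a tight path system are joined into a tour, in any order and with any directions, then the tour is tight and every added edge $e$ has $a_e=0$.

For a handle $H$, let $\mathring H$ be the set, possibly empty, of its nodes that lie in no tooth. In each tooth $T$ fix a node $t(T)$ lying in no handle, the *tip* of $T$. The *anchors* are the tips and the nodes of $K_n$ outside $C$. We denote their set by $A$. Always $|A|\ge3$, because $C$ either has at least three teeth or is a single tooth with at most $n-2$ nodes.

**Definition 3.3.** A *thread* of a tooth $T$ is a path with node set $T$ on which the nodes of each joint of $T$ are consecutive. An *arm* of $T$ is a directed path of one of two kinds:

(a) a thread of $T$;

(b) some nodes of $\mathring H$, for a handle $H$ meeting $T$, followed by a thread of $T$ that begins in $H\cap T$.

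The first node of an arm is its *head*, and the last is its *foot*.

The *parts* of a clique are its joints and its remaining nodes, taken singly. A thread is obtained by ordering the parts of $T$, and the nodes within each part, in any way. This gives the following.

**Remark 3.4.** Let $u$ lie in $T$, or in $\mathring H$ for a handle $H$ meeting $T$. Let $y\in T\setminus\{u\}$, and suppose that no handle contains both $u$ and $y$. Then $T$ has an arm with head $u$, foot $y$ and node set $T\cup\{u\}$.

**Construction 3.5.** Root $\Gamma$ at any tooth $R$. Every handle then has a parent and an even, positive number of children.

(a) Choose an arm $L_T$ of each tooth $T$, so that the arms partition the nodes of $C$ and, for $T\ne R$, the head of $L_T$ lies in the parent of $T$.

(b) Divide the children of each handle $H$ into pairs in any way. For each pair, join the heads of the two arms by an edge, called a *link* of $H$.

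(c) Take each node outside $C$ as a degenerate path.

The result is a path system in which $L_R$ is a path by itself. Its ends are the head of $L_R$, the feet of all arms, and the nodes outside $C$.

The choices in (a) interact only through the sets $\mathring H$. We shall specify only a few arms. Unused nodes of $\mathring H$ are then placed at the start of the arm of an unspecified child of $H$. Such a child certainly exists if at most one child of $H$ has been specified. *Unless stated otherwise, the foot of every arm is the tip of its tooth.* With this convention every anchor is an end.

**Lemma 3.6.** *Every path system given by Construction 3.5 is tight.*

**Proof.** It has $|T|-1$ edges in each tooth $T$. In a handle $H$ it has $|J|-1$ edges in each joint $J$, one edge leaving each node of $\mathring H$ along its arm, and $(d(H)-1)/2$ links. These number

$$|H|-d(H)+\frac{d(H)-1}{2}=|H|-\frac{d(H)+1}{2}.$$

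Compare with (2.4). ∎

## 4. The facet theorem

Two lemmas precede the theorem. The first produces two prescribed ends, and the second records the effect of reversing a path.

**Lemma 4.1.** *Let $uv$ be an edge with $u,v\notin A$ and $a_{uv}=0$. There is a tight path system in which $u$ and $v$ are ends of two different nondegenerate paths and all other ends are anchors.*

**Proof.** If $u$ lies in a tooth, let $R$ be that tooth. If $u\in\mathring H$, let $R$ be a tooth that meets $H$ and does not contain $v$. In both cases $v\notin R$. We apply Construction 3.5 with root $R$, giving $L_R$ the head $u$ and taking the specified arms from Remark 3.4. Among the cliques containing $v$, let $K$ be the one nearest to $R$ in $\Gamma$. Then $K\neq R$, $u\notin K$, and $v$ does not lie in the parent of $K$.

If $K$ is a tooth, give $L_K$ the foot $v$, and we are done.

Suppose that $K$ is a handle, with parent $T$. Then $v$ lies in $\mathring K$ or in a child of $K$, so we can make $v$ the head of the arm of a child of $K$. The head of $L_T$ is not in $K$: it is $u$ if $T=R$, and it lies in the parent of $T$ otherwise. So we can give $L_T$ a foot $y\in K\cap T$.

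Let $vw$ be the link at $v$, and replace it by $yw$. Since $y$ is an end of a path not containing $w$, and $a_{yw}=a_{vw}=1$, we obtain a tight path system. The arm with head $v$ has become a path by itself, $y$ is no longer an end, and the other ends are unchanged. ∎

**Lemma 4.2.** *Let $b\in\mathbb R^E$ be constant on the tight tours, and let $p,q$ be the ends of a path $L$ of a tight path system. Then $b_{wp}-b_{wq}$ has the same value for all ends $w$ of the other paths.*

**Proof.** Let $w,w'$ be ends of two different other paths, or the two ends of the other path if there is only one. Complete the system to a tour containing $wp$ and $qw'$. Reversing $L$ gives a second tour, and both are tight by Remark 3.2. Hence

$$b_{wp}+b_{qw'}=b_{wq}+b_{pw'},$$

as required. If there are several other paths, the two ends of one of them are compared through an end of another. ∎

**Theorem 4.3** (Grötschel and Pulleyblank). *For every clique tree $C$ in $K_n$, inequality (2.3) defines a facet of $Q_T^n$.*

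**Proof.** **1. Reduction.** The inequality is valid by Theorem 3.1, and tight tours exist by Lemma 3.6. Let $t$ be a tip, $u$ another node of its tooth, and $w,w'$ two further anchors. Consider two tours that begin $t,u,w,w'$ and $t,w,u,w'$ and continue in the same way. Their $a$-values differ by $a_{tu}+a_{ww'}-a_{tw}-a_{uw'}=1$. So not every tour is tight.

Now let $b(S)=\beta$ for all tight tours $S$. We may subtract potentials from $b$, adjusting $\beta$ accordingly. By Lemma 2.1 it suffices to reach $b=\rho a$, for some number $\rho$, in this way.

**2. Edges between anchors.** Call distinct anchors $p,q$ *twins* if $b_{wp}-b_{wq}$ has the same value for all $w\in A\setminus\{p,q\}$. Lemma 4.2 gives two kinds of twins.

- The tips of two teeth meeting a common handle are twins. Root $\Gamma$ at a third tooth meeting that handle, and pair the two given teeth.
- A tip $t(R)$ and a node $z$ outside $C$ are twins. Root $\Gamma$ at $R$, and join $z$ to the head of $L_R$.

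Since $\Gamma$ is connected, the pairs of twins form a connected graph on $A$.

For a permutation $\sigma$ of $A$, define $b^\sigma$ on $E(A)$ by $b^\sigma_{uv}:=b_{\sigma(u)\sigma(v)}$. The permutations for which $b-b^\sigma$ is a potential on $E(A)$ form a group, because permuting nodes takes potentials to potentials. This group contains the transposition of any twins $p,q$: if $\mu$ is the common value of $b_{wp}-b_{wq}$, take $\lambda_p=\mu$, $\lambda_q=-\mu$, and $\lambda=0$ elsewhere. The transpositions along the edges of a connected graph generate the symmetric group, so the group contains every $\sigma$.

Averaging over all $\sigma$, we see that $b$ differs on $E(A)$ from a constant vector by a potential. A constant vector is itself a potential. We may therefore assume that $b=0$ on $E(A)$.

**3. Edges with $a_e=0$ that meet an anchor.** Let $u\notin A$. Apply Construction 3.5 with a root $R$ for which $L_R$ has head $u$. By Lemma 4.2 and part 2, the number $b_{wu}=b_{wu}-b_{w\,t(R)}$ is the same for all $w\in A\setminus\{t(R)\}$.

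If $u\in R$, these are exactly the anchors $w$ with $a_{wu}=0$. If $u\in\mathring H$, there are at least three choices for $R$, so $b_{wu}$ is the same for all $w\in A$. In either case call the common value $\lambda_u$. Put $\lambda=0$ on $A$ and subtract the resulting potential. Then

$$b_{wu}=0\qquad\text{for all edges } wu \text{ with } w\in A \text{ and } a_{wu}=0. \tag{4.4}$$

**4. The other edges with $a_e=0$.** Suppose that each path of a tight path system $P$ has an anchor as an end. Direct each path towards such an end, and join the paths cyclically. Every added edge meets $A$, so Remark 3.2 and (4.4) give $b(P)=\beta$.

Let $u,v\notin A$ with $a_{uv}=0$, and take $P$ from Lemma 4.1. The preceding observation applies to both $P$ and $P\cup\{uv\}$, so $b_{uv}=0$. Thus $b_e=0$ whenever $a_e=0$, and Remark 3.2 yields

$$b(P)=\beta\qquad\text{for every tight path system }P. \tag{4.5}$$

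Call an edge $e$ *plain* if $a_e=1$. An edge within a clique is plain exactly when it joins two different parts of that clique.

**5. Plain edges of a tooth $T$.** Let $uv$ and $wv$ be distinct plain edges of $T$. There is a thread of the form $w,\dots,u,v,\dots$. Indeed, start with the part containing $w$, continue with the part containing $u$ if it is a different one, and then enter the part containing $v$. Reversing the segment from $w$ to $u$ gives another thread, with $wv$ in place of $uv$.

Root $\Gamma$ at $T$ and use either thread as $L_T$, keeping everything else the same. By (4.5), $b_{uv}=b_{wv}$. The plain edges of $T$ form a connected graph, so $b$ has one value $\rho_T$ on all of them.

**6. Plain edges of a handle $H$.** Choose a part $Z$ of $H$, taking a single node of $\mathring H$ if $\mathring H\ne\emptyset$. Let $w\in Z$, and let $uv$ be a plain edge within $H\setminus Z$. No two of $u,v,w$ lie in the same tooth, and $d(H)\ge3$. Hence they are the heads of disjoint arms of three different teeth meeting $H$. Put any remaining nodes of $\mathring H$ into the arm with head $w$; the choice of $Z$ allows this.

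Root $\Gamma$ at the tooth of this arm, and use $uv$ as a link. Then $w$ is an end of a path containing neither $u$ nor $v$. Replacing $uv$ by $uw$ or by $vw$ therefore gives another tight path system, and (4.5) yields

$$b_{uw}=b_{uv}=b_{vw}.$$

The set $H\setminus Z$ consists of at least two parts, so its plain edges form a connected graph on it. It follows that $b$ has one value $\rho_H$ on these edges and on all edges between $Z$ and $H\setminus Z$. These are all the plain edges of $H$.

**7. Joints.** Let $H\cap T=\{u_1,\dots,u_k\}$ be a joint, numbered arbitrarily. Root $\Gamma$ at $T$, and take for $L_T$ a thread

$$u_1,\dots,u_k,v,\dots,t,$$

where $t=t(T)$ and possibly $v=t$. Let $pq$ be a link of $H$. It lies on a path other than $L_T$.

First insert the joint into this link: replace $u_kv$ and $pq$ by $pu_1$ and $u_kq$. All four edges are plain, so the new path system is tight. By (4.5), $\rho_T+\rho_H=2\rho_H$, that is, $\rho_T=\rho_H$. This holds at every joint and $\Gamma$ is connected, so $b$ has one value $\rho$ on all plain edges.

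If $k\ge2$, return to the original system and insert the whole tooth into the link, in the order

$$p,\;u_1,\;t,\dots,v,\;u_k,\dots,u_2,\;q.$$

This replaces $u_1u_2$ and $pq$ by the three plain edges $pu_1$, $u_1t$ and $u_2q$. Since $a_{u_1u_2}=2$, the new path system is tight. By (4.5), $b_{u_1u_2}+\rho=3\rho$. The numbering was arbitrary, so $b_e=2\rho$ for every edge $e$ within a joint, and these are exactly the edges with $a_e=2$.

We have reached $b=\rho a$, and the theorem is proved. ∎

## 5. From $Q_T^n$ to $\tilde Q_T^n$

Grötschel and Pulleyblank (1986, §6) pass to the monotone polytope through a general lemma on support reduced inequalities. For clique trees the anchors give a direct route.

**Theorem 5.1.** *For every clique tree $C$ in $K_n$, inequality (2.3) defines a facet of $\tilde Q_T^n$.*

**Proof.** The inequality is valid because $a\ge0$ and every path system extends to a tour. Its face is nonempty and proper by part 1 above. Let $b$ be constant on this face. The proof of Theorem 4.3 gives $\rho$ and $\lambda$ with $b_{uv}=\rho a_{uv}+\lambda_u+\lambda_v$ for all $uv\in E$.

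Suppose that $p$ and $q$ are ends of different paths of a tight path system $P$. Then $a_{pq}=0$ and $P\cup\{pq\}$ is tight, so $\lambda_p+\lambda_q=0$. Any two anchors are such a pair in Construction 3.5: if one of them is a tip, take its tooth as the root. Since $|A|\ge3$, it follows that $\lambda=0$ on $A$. Every other node can be made the head of $L_R$, and then forms such a pair with an anchor. So $\lambda=0$ and $b=\rho a$.

By the dimension count of Lemma 2.1, the face has dimension at least $|E|-1$. Being proper, it is a facet. ∎

## 6. Concluding remarks

The proof treats all clique trees alike. Joints may have any size, handles may or may not have nodes outside the teeth, and $C$ may or may not span $K_n$. For a single tooth, Lemma 4.1 and parts 6 and 7 are vacuous, and what remains is a proof for subtour elimination constraints. Not even the dimension of $Q_T^n$ is needed as an input.

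Grötschel and Pulleyblank also determine when two clique trees define the same facet, and which graphs made of cliques joined at cutnodes give facets. These are separate theorems, and we have not considered them here.

Construction 3.5 depends on $\Gamma$ being a tree, whereas Lemma 4.2 and the averaging in part 2 do not. It would be interesting to know whether they also shorten facet proofs for other inequalities built from handles and teeth.
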